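# Optimal Block Sampling for Matrix Multiplication and Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

When a matrix lives in slow memory, a sampling algorithm pays for each block of rows it fetches. Several distributions for sampling blocks are known, but their optimality has been studied within fixed families of estimators. We ask how many blocks *any* algorithm must read, even if it is adaptive, nonlinear and biased. In our setting one matrix is known in advance, and the other, $B$, is stored in fixed blocks of at most $q$ rows. Guarantees must hold for every $B$. Both the squared error and the number of blocks read are measured in expectation.

For approximating $AB$, we give a semidefinite program that nearly answers the question for every $A$. Its value is a lower bound on the number of blocks needed for squared error $v\|B\|_F^2$, and the same number suffices for error $2v\|B\|_F^2$. For least squares with $\epsilon\le1$, a variant of the program gives a lower bound for approximation ratio $1+\epsilon$, and $O(1+\epsilon\log q)$ times as many blocks suffice for ratio $1+2\epsilon$. Unless P = NP, no efficiently computable bound improves this factor by more than a constant. Both algorithms are nonadaptive and linear. At any fixed small accuracy, there are inputs on which they read $O(\log q)$ blocks, while the standard block sampling methods need $\Omega(q)$.

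**2012 ACM Subject Classification** Theory of computation → Sketching and sampling

**Keywords and phrases** Approximate matrix multiplication, block sampling, active regression, instance optimality

## 1 Introduction

Row sampling is a basic tool of randomized numerical linear algebra. It yields approximate matrix products [6] and least squares solutions [4] from a small part of the data. Its theory usually counts rows, but storage devices deliver blocks of rows. The same is true of experiments in which one measurement returns several numbers.

A block of $q$ rows can be worth $q$ independent samples, or only one. This paper determines which is the case for a given matrix, and how the blocks should then be chosen.

### 1.1 Block Sampling for Matrix Multiplication

Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{n\times h}$. Fix a partition of $\{1,\dots,n\}$ into $\ell$ blocks of size at most $q$. Write $A_i$ for the columns of $A$ in block $i$ and $B_i$ for the matching rows of $B$, so that $AB=\sum_iA_iB_i$.

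Existing block methods return $\sum_iw_iA_iB_i$ for a sparse random vector of scalar weights $w$. Wu [22] showed that probabilities proportional to $\|A_iB_i\|_F$ minimize the variance of the standard unbiased estimator. Yang and Musco [24] approximate these probabilities in near-linear time using Hutchinson's estimator. Charalambides, Pilanci and Hero [2] use the cheaper scores $\|A_i\|_F\|B_i\|_F$. See also [3, 14].

These results do not say how many blocks must be read. The probabilities depend on $B$, so computing them already takes a pass over it. Their optimality also concerns only one form of estimator. Yang and Musco note that blocks cannot always save a factor of $q$, and they propose biased estimators as a direction for further work.

### 1.2 Block Sampling for Least Squares

Let $U\in\mathbb R^{n\times d}$ be an orthonormal basis for the columns of a design matrix, with row blocks $U_i$. We wish to minimize $\|UX-B\|_F^2$ to within a factor $1+\epsilon$ while reading little of $B$. For $q=1$, the worst-case number of rows needed is $\Theta(d/\epsilon)$ [4]. See [5] for guarantees in expectation.

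For $q>1$, two kinds of scores are in use. *Block leverage scores* are $\|U_i\|_F^2$ [16, 23]. *Generalized Christoffel scores* are $\|U_i\|_2^2$ [1, 7]. Their sum
$$\kappa=\sum_i\|U_i\|_2^2$$
lies between $d/q$ and $d$. The usual matrix Chernoff analysis of Christoffel sampling gives $O(\kappa\log d+\kappa/\epsilon)$ blocks. We know of no earlier method that is provably near-optimal for every design and partition.

### 1.3 Our Contributions

An *algorithm* knows $A$ (or $U$) and the partition. It reads blocks of $B$ one at a time. It may use randomness, choose each block based on what it has seen, and perform arbitrary measurable computations. Its *cost* is the supremum over $B$ of the expected number of distinct blocks read. We define:

- $\mathrm{Mul}(A,v)$ is the infimum cost of producing $Z$ with $\mathbb E\|Z-AB\|_F^2\le v\|B\|_F^2$ for every $B$.
- $\mathrm{Reg}(U,\epsilon)$ is the infimum cost of producing $\hat X$ with $\mathbb E\|U\hat X-B\|_F^2\le(1+\epsilon)\min_X\|UX-B\|_F^2$ for every $B$.

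The choice $v=\epsilon^2\|A\|_F^2$ gives the classical guarantee of [6]. Our results hold for any number $h\ge1$ of columns.

#### 1.3.1 Multiplication

Section 2 defines a semidefinite program of polynomial size, with value $\Phi(A,v)$.

▶ **Theorem 1.** *For every $A$, every partition, every $v>0$ and every $\gamma\in(0,1]$,*
$$\Phi(A,v)\le\mathrm{Mul}(A,v)\qquad\text{and}\qquad\mathrm{Mul}(A,(1+\gamma)v)\le\Phi(A,v)/\gamma .$$
*The upper bound is attained by a linear algorithm that samples blocks independently.*

Take $\gamma=1$. Whatever mean squared error any algorithm guarantees, ours guarantees twice that error at no greater cost. Our algorithm is biased, and it multiplies a sampled block $B_i$ by a matrix that need not be a multiple of $A_i$. This freedom matters. At fixed accuracy, scalar weights can require $\Omega(q)$ blocks where we read $O(1)$, even if the weights are chosen with full knowledge of $B$ (Proposition 11).

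#### 1.3.2 Least Squares

Adding one linear constraint to the program gives a value $\Psi(U,\epsilon)$.

▶ **Theorem 2.** *There is a universal constant $C$ such that, for every $U$, every partition into blocks of at most $q$ rows, and all $\epsilon,\gamma\in(0,1]$,*
$$\Psi(U,\epsilon)\le\mathrm{Reg}(U,\epsilon)\qquad\text{and}\qquad\mathrm{Reg}(U,(1+\gamma)\epsilon)\le C\Big(\frac1\gamma+\epsilon\log q\Big)\Psi(U,\epsilon).$$
*The upper bound is attained by a nonadaptive linear algorithm.*

Christoffel scores are the squared block norms of the pseudoinverse $U^T$. Our scores are the squared block norms of a left inverse of $U$, optimized among those of norm at most $\sqrt{1+\epsilon}$. For fixed $\epsilon$, this can reduce the number of blocks from $\Omega(q)$ to $O(\log q)$ (Proposition 12).

Even with the pseudoinverse, our algorithm gives a bound that implies both bounds of Section 1.2.

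▶ **Corollary 3.** *For $\epsilon\in(0,1]$, $\mathrm{Reg}(U,\epsilon)=O\big(\kappa/\epsilon+\kappa\log(d/\kappa)\big)$.*

Here $\log(d/\kappa)\le\log q$. Unlike in row sampling, a logarithm is unavoidable in this bound (Section 4.1). It also marks the limit of efficient computation.

▶ **Theorem 4.** *There are constants $c_0>0$ and $q_0$ such that the following holds for every fixed $q\ge q_0$ and $\epsilon\in(0,1]$. Given $U$, a partition into blocks of at most $q$ rows, and an integer $K$, it is NP-hard to distinguish between:*

1. $\mathrm{Reg}(U,\epsilon)\le K$;
2. $\mathrm{Reg}(U,\epsilon')\ge c_0\,\epsilon K\log q$ *for every finite $\epsilon'$.*

Theorem 4 is meaningful when $c_0\epsilon\log q>1$. For smaller $\epsilon$, Theorem 2 with $\gamma=1$ already loses only a constant factor. So the best factor achievable in polynomial time is $\Theta(1+\epsilon\log q)$, unless P = NP.

#### 1.3.3 Faster Probabilities via Clipping

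For multiplication, the semidefinite program can be avoided at a logarithmic loss.

▶ **Theorem 5.** *Let $J=\lceil\log_2q\rceil+1$. Given $A$, $v>0$ and a positive number $c\ge\Phi(A,v)$, one can construct an algorithm with cost at most $4(J+1)c$ and mean squared error at most $(5J+1)v\|B\|_F^2$. The construction has $J$ rounds, each dominated by singular value decompositions of one $m\times n$ matrix and of the blocks of another.*

### 1.4 Techniques and Related Work

Our lower bounds use a classical fact from information-based complexity: adaptivity does not help for linear problems under a Gaussian prior [20]. Optimal linear randomized methods were studied by Novak [15], and by Mathé [12], whose optimal rule for integration is biased. Narayanan et al. [13] study block reads for mean estimation, with optimality measured against the stored data.

Our regression algorithm starts with iterated Monte Carlo correction, as in [10, 21]. It stops after about $\log q$ rounds and then repairs the directions it has missed. This is a linear-algebraic version of rounding with alteration for set cover [19]. Optimizing over left inverses is familiar from frame theory [9].

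The hardness proof uses the set system of Lund and Yannakakis [11], with the color symmetry that Feige et al. [8] exploit for the domatic number.

### 1.5 Paper Organization

Section 2 presents the program and the algorithms. Section 3 proves Theorems 1, 2 and 5 and Corollary 3. Section 4 proves Theorem 4 and the separations from earlier methods. Section 5 discusses limitations.

## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\langle M,N\rangle=\operatorname{tr}(M^TN)$. A subscript $i$ selects block $i$. It refers to columns of $A$, $L$ and $W$, and to rows of $B$, $U$, $Q$ and of vectors in $\mathbb R^n$.

It suffices to treat a single column $b$. Our algorithms are linear and nonadaptive, so they apply to all columns of $B$ at once. Lower bounds extend by padding $b$ with zero columns.

In regression we write $b=Ux^*+r$ with $U^Tr=0$. The guarantee is then equivalent to
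$$\mathbb E\|\hat x-U^Tb\|^2\le\epsilon\|r\|^2=\epsilon\,b^T(I-UU^T)b.\tag{1}$$

### 2.2 Optimal Block Sampling

Let $\Phi(A,v)$ be the minimum of $\sum_ip_i$ over $L\in\mathbb R^{m\times n}$ and $p\in[0,1]^\ell$, subject to
$$\|A-L\|_2^2\le v,\tag{2}$$
$$\begin{pmatrix}p_iI&L_i\\L_i^T&vI-A_i^TA_i+A_i^TL_i+L_i^TA_i\end{pmatrix}\succeq0\qquad\text{for all }i.\tag{3}$$
Let $\Psi(U,\epsilon)$ be the value of the same program with $A=U^T$, $v=\epsilon$ and the additional constraint $LU=I$.

The matrix $L$ is the mean of the estimator. Constraint (2) limits the bias, and (3) limits the error on inputs supported in one block.

Both programs have compact feasible sets. They are strictly feasible at $L=A$ with all $p_i$ slightly below $1$. Standard solvers therefore return a feasible point with nearly optimal value in polynomial time. Our upper bounds hold for any feasible point, with its objective value in place of the optimum.

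Throughout, we write $t_i=\|L_i\|_2^2$.

▷ **Claim 6.** Every feasible point satisfies
$$p_i\ge\frac{t_i}{t_i+v}\ge\frac12\min\{1,t_i/v\}.\tag{4}$$

*Proof.* If $p_i=0$, then (3) forces $L_i=0$. Otherwise, taking a Schur complement shows that (3) is equivalent to
$$(A_i-L_i)^T(A_i-L_i)+(1/p_i-1)L_i^TL_i\preceq vI.$$
Hence $(1/p_i-1)t_i\le v$, which gives (4). ◁

---
**Algorithm 1** $\mathrm{Sample}(L,\eta)$.

**Input:** A matrix $L$ with $n$ columns and a variance level $\eta>0$.
**Output:** A random matrix $W$ with few nonzero blocks.

1. For each block, set $\pi_i=t_i/(t_i+\eta)$.
2. Independently for each $i$, set $W_i=L_i/\pi_i$ with probability $\pi_i$, and $W_i=0$ otherwise.
3. Return $W$.

---

Computing $Wb$ requires only the blocks of $b$ for which $W_i\ne0$. Our multiplication algorithm solves the program and returns $Wb$, where $W=\mathrm{Sample}(L,\gamma v)$.

▷ **Claim 7.** We have $\mathbb EW=L$, and $\mathbb E\|(W-L)y\|^2\le\eta\|y\|^2$ for every fixed $y$.

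*Proof.* The vectors $(W_i-L_i)y_i$ are independent and have mean zero. They vanish if $t_i=0$. Otherwise their second moments are $(\eta/t_i)\|L_iy_i\|^2\le\eta\|y_i\|^2$. ◁

### 2.3 Block Least Squares

A regression algorithm must be exact when $r=0$, and independent sampling alone does not ensure this. The next claim converts an estimator that is accurate in most directions into a regression problem of smaller dimension.

▷ **Claim 8.** Let $Q\in\mathbb R^{n\times k}$ have orthonormal columns, and let $G\in\mathbb R^{k\times n}$. From $GQ$ one can compute $F\in\mathbb R^{k\times k}$ and a matrix $E$ with at most $4\|I-GQ\|_F^2$ orthonormal columns, with the following property. For every $y=Qz+r'$ with $Q^Tr'=0$,
$$\operatorname{dist}\big(y-QFGy,\ \operatorname{col}(QE)\big)^2\le\|r'\|^2+4\|Gr'\|^2.$$

*Proof.* Split the singular value decomposition of $I-GQ$ as $R_1+R_2$, where $R_1$ contains the singular values greater than $1/2$. Then $\operatorname{rank}R_1\le4\|I-GQ\|_F^2$.

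Put $F=(I-R_2)^{-1}$, so that $\|F\|_2\le2$. Let $E$ be an orthonormal basis for the range of $FR_1$. Since $Gy=(I-R_2)z-R_1z+Gr'$, we get
$$y-QFGy=QFR_1z+r'-QFGr'.$$
The first term lies in $\operatorname{col}(QE)$. The other two are orthogonal to each other, and $\|QFGr'\|\le2\|Gr'\|$. ◁

We denote the pair $(F,E)$ by $\mathrm{Reduce}(Q,G)$.

---
**Algorithm 2** Block Least Squares.

**Input:** $U$, a matrix $L$ with $LU=I$, an integer $s\ge0$, a level $\eta>0$, and block access to $b$.
**Output:** An estimate $\hat x$ of $x^*$.

1. Set $G=0$. Repeat $s$ times: draw $W=\mathrm{Sample}(L,1/4)$ and set $G\leftarrow G+W(I-UG)$.
2. Let $(F,E)=\mathrm{Reduce}(U,G)$. Set $y=UFGb$ and $Q=UE$.
3. For $j=1,2,\dots$, while $Q$ has at least one column:
   - Draw $W=\mathrm{Sample}(Q^T,2^{-j-3})$ and let $(F,E)=\mathrm{Reduce}(Q,W)$.
   - Set $y\leftarrow y+QFW(b-y)$, and then $Q\leftarrow QE$.
4. Draw $W=\mathrm{Sample}(L,\eta)$. Return $\hat x=U^Ty+W(b-y)$.

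---

The algorithm reads a block only if some call to Sample selects it. None of these calls depends on $b$, so the algorithm is nonadaptive. Its output is linear in $b$.

## 3 Error Analysis

### 3.1 A Lower Bound for All Algorithms

▶ **Lemma 9.** *Let $0\preceq N\preceq vI$. Suppose an algorithm of cost $c$ returns $z$ with $\mathbb E\|z-Ab\|^2\le b^TNb$ for every $b$. Then there are $L$ and $p\in[0,1]^\ell$ satisfying (3), with*
$$(A-L)^T(A-L)\preceq N\qquad\text{and}\qquad\sum_ip_i\le c.$$

*Proof.* Call a finitely supported distribution over pairs $(S,W)$ a *linear scheme* if $S\subseteq\{1,\dots,\ell\}$ and $W_i=0$ for $i\notin S$. Its *risk matrix* is $\mathbb E(A-W)^T(A-W)$. Let $\mathcal K$ be the set of risk matrices of linear schemes with $\mathbb E|S|\le c$. This set is nonempty and convex.

*Step 1: Gaussian inputs.* Let $\Sigma\succeq0$ and $b\sim\mathcal N(0,\Sigma)$. For a fixed set $S$, let $b_S$ denote the blocks of $b$ in $S$. Gaussian conditioning gives
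$$Ab=W^Sb+g_S,$$
where $W^S$ vanishes outside $S$, and $g_S$ is a centered Gaussian vector independent of $b_S$. Define
$$f(S)=\mathbb E\|g_S\|^2=\big\langle\Sigma,(A-W^S)^T(A-W^S)\big\rangle.$$

Fix the algorithm's random seed. If it reads exactly $S$ on input $b$, it behaves identically on every input that agrees with $b$ on $S$. So the event that it reads exactly $S$ depends only on $b_S$, and so does its output on that event. Conditioned on this event, its mean squared error is therefore at least $f(S)$.

Now let $S$ be the random set that the algorithm reads. Averaging gives $\mathbb E|S|\le c$ and $\mathbb Ef(S)\le\mathbb E\,b^TNb=\langle\Sigma,N\rangle$. The law of $(S,W^S)$ is a linear scheme. Hence
$$\text{for every }\Sigma\succeq0\text{ there is }M\in\mathcal K\text{ with }\langle\Sigma,M\rangle\le\langle\Sigma,N\rangle.\tag{5}$$

*Step 2: one scheme for all inputs.* Fix $\delta>0$. Suppose $\mathcal K$ does not meet the open convex set $\{M':M'\prec N+\delta I\}$. Then some nonzero symmetric $\Sigma$ satisfies $\langle\Sigma,M\rangle\ge\langle\Sigma,M'\rangle$ for all $M\in\mathcal K$ and all such $M'$. This forces $\Sigma\succeq0$ and
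$$\langle\Sigma,M\rangle\ge\langle\Sigma,N\rangle+\delta\operatorname{tr}\Sigma\qquad\text{for all }M\in\mathcal K,$$
which contradicts (5). So some linear scheme with $\mathbb E|S|\le c$ satisfies
$$\mathbb E(A-W)^T(A-W)\preceq N+\delta I.\tag{6}$$

*Step 3: moments.* For this scheme, let $\xi_i$ indicate the event $i\in S$. Put $p_i=\mathbb E\xi_i$ and $L=\mathbb EW$. The left side of (6) equals $(A-L)^T(A-L)+\mathbb E(W-L)^T(W-L)$, so $(A-L)^T(A-L)\preceq N+\delta I$.

The $i$-th diagonal block of (6) gives
$$\mathbb E\,W_i^TW_i\preceq(v+\delta)I-A_i^TA_i+A_i^TL_i+L_i^TA_i.$$
Since $\xi_iW_i=W_i$, we also have
$$\begin{pmatrix}p_iI&L_i\\L_i^T&\mathbb E\,W_i^TW_i\end{pmatrix}=\mathbb E\begin{pmatrix}\xi_iI&W_i\end{pmatrix}^T\begin{pmatrix}\xi_iI&W_i\end{pmatrix}\succeq0.$$
Together these give (3) with $v+\delta$ in place of $v$. As $\delta\to0$, the pairs $(L,p)$ stay bounded, and any limit point has the required properties. ◀

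**Remark.** The lower bound does not rely on rare large errors. Suppose only that $\|z-Ab\|^2\le b^TNb$ with probability $2/3$ for each $b$. Then Lemma 9 holds with $2c$, $4800N$ and $4800v$ in its conclusion.

To see this, let $g$ be a centered Gaussian vector whose covariance has eigenvalues $\lambda_j$ with sum $f>0$. For any shift $w$ and any $\theta>0$, Markov's inequality applied to $\exp(-\|g+w\|^2/(2\theta f))$ gives
$$\Pr\big[\|g+w\|^2\le\theta f\big]\le\sqrt e\prod_j\Big(1+\frac{\lambda_j}{\theta f}\Big)^{-1/2}\le\sqrt{e\theta}.$$
This is below $1/12$ for $\theta=1/400$. In Step 1 we also have $\Pr[b^TNb>12\langle\Sigma,N\rangle]\le1/12$. Hence $f(S)\le4800\langle\Sigma,N\rangle$ with probability at least $1/2$. Conditioning $S$ on this event gives (5) with $2c$ and $4800N$. Steps 2 and 3 are unchanged.

### 3.2 Multiplication

*Proof of Theorem 1.* Lemma 9 with $N=vI$ gives $\Phi(A,v)\le\mathrm{Mul}(A,v)$.

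For the upper bound, let $(L,p)$ be optimal and let $W=\mathrm{Sample}(L,\gamma v)$. By (2) and Claim 7,
$$\mathbb E\|Wb-Ab\|^2=\|(L-A)b\|^2+\mathbb E\|(W-L)b\|^2\le(1+\gamma)v\|b\|^2.$$
By (4), block $i$ is read with probability $t_i/(t_i+\gamma v)\le p_i/\gamma$. ◀

### 3.3 Least Squares

If $LU=I$, then $(L-U^T)U=0$, and so
$$LL^T=I+(L-U^T)(L-U^T)^T.\tag{7}$$
In particular, $\|L\|_2^2=1+\|L-U^T\|_2^2$.

▶ **Proposition 10.** *Suppose $LU=I$ and $\beta=\|L-U^T\|_2^2\le1$. Then Algorithm 2 terminates almost surely, and*
$$\mathbb E\|\hat x-x^*\|^2\le(\beta+13\eta)\|r\|^2.$$
*Its cost is at most*
$$\sum_i\min\{1,(4s+1/\eta)t_i\}+128\,d\,4^{-s}.\tag{8}$$

*Proof.* We follow the steps of the algorithm.

*Steps 1 and 2.* Let $G^{(j)}$ be the value of $G$ after $j$ repetitions, and let $W^{(j)}$ be the $j$-th sample. Using $LU=I$, we obtain
$$G^{(j)}=L+(W^{(j)}-L)(I-UG^{(j-1)}),$$
$$I-G^{(j)}U=-(W^{(j)}-L)\,U\,(I-G^{(j-1)}U).$$
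Applying Claim 7 to each column in the second identity gives $\mathbb E\|I-G^{(s)}U\|_F^2\le d\,4^{-s}$.

Next, $\|Lr\|^2=\|(L-U^T)r\|^2\le\beta\|r\|^2$. The first identity, Claim 7 and $U^Tr=0$ give
$$\mathbb E\|G^{(j)}r\|^2\le\beta\|r\|^2+\tfrac14\big(\|r\|^2+\mathbb E\|G^{(j-1)}r\|^2\big).$$
By induction, $\mathbb E\|G^{(j)}r\|^2\le\frac53\|r\|^2$.

Let $k_j$ be the number of columns of $Q$ after round $j$ of Step 3, and let $\rho_j=\operatorname{dist}(b-y,\operatorname{col}Q)^2$ at that time. Index $0$ refers to the end of Step 2, and both sequences stay constant once the loop ends. Claim 8 gives
$$\mathbb Ek_0\le4d\,4^{-s},\qquad\mathbb E\rho_0\le\tfrac{23}3\|r\|^2.$$

*Step 3.* Condition on the state before round $j$, and put $\eta_j=2^{-j-3}$. Write $b-y=Qz+r'$ with $Q^Tr'=0$, so that $\|r'\|^2=\rho_{j-1}$. Claim 7 gives
$$\mathbb E\|I-WQ\|_F^2\le\eta_jk_{j-1},\qquad\mathbb E\|Wr'\|^2\le\eta_j\rho_{j-1}.$$
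Applying Claim 8 to $b-y$ and removing the conditioning, we get
$$\mathbb Ek_j\le\tfrac14\mathbb Ek_{j-1},\qquad\mathbb E\rho_j\le(1+2^{-j-1})\mathbb E\rho_{j-1}.$$
Thus the loop ends almost surely. From then on $\rho_j=\|b-y\|^2$, so Fatou's lemma shows that the final $y$ satisfies
$$\mathbb E\|b-y\|^2\le\sqrt e\cdot\tfrac{23}3\|r\|^2\le13\|r\|^2.$$

*Step 4.* Since $y\in\operatorname{col}U$, we have $Ly=U^Ty$. Therefore
$$\hat x-x^*=Lr+(W-L)(b-y).$$
Given $y$, the second term has mean zero. Claim 7 now yields the error bound.

*Cost.* By a union bound, Steps 1 and 4 select block $i$ with probability at most $\min\{1,(4s+1/\eta)t_i\}$. Since $\sum_i\|Q_i\|_2^2\le\|Q\|_F^2$, round $j$ of Step 3 reads at most $\mathbb Ek_{j-1}/\eta_j$ blocks in expectation. Finally,
$$\sum_{j\ge1}4^{-(j-1)}2^{j+3}\,\mathbb Ek_0=32\,\mathbb Ek_0\le128\,d\,4^{-s}.\qquad◀$$

*Proof of Theorem 2.* By (1), we may apply Lemma 9 with $A=U^T$, $v=\epsilon$ and $N=\epsilon(I-UU^T)$. Its conclusion implies both (2) and $(L-U^T)U=0$. Hence $\Psi(U,\epsilon)\le\mathrm{Reg}(U,\epsilon)$.

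For the upper bound, let $(L,p)$ be optimal. Run Algorithm 2 with $s=\lceil\log_4q\rceil$ and $\eta=\gamma\epsilon/13$. Since $\beta\le\epsilon$, the error is at most $(1+\gamma)\epsilon\|r\|^2$.

Put $\Lambda=4\epsilon s+13/\gamma\ge1$. By (4), the sum in (8) satisfies
$$\sum_i\min\{1,\Lambda t_i/\epsilon\}\le2\Lambda\sum_ip_i.$$
By (7), $d\le\|L\|_F^2\le q\sum_it_i$ and $t_i\le2$. Also, (4) gives $t_i\le(t_i+\epsilon)p_i\le3p_i$. So the last term of (8) is at most $128d/q\le384\sum_ip_i$. The total cost is $O(1/\gamma+\epsilon\log q)\,\Psi(U,\epsilon)$. ◀

*Proof of Corollary 3.* Apply Proposition 10 with $L=U^T$, $\eta=\epsilon/13$ and $s=\lceil\log_4(d/\kappa)\rceil$. Then $\beta=0$, and (8) is at most $(4s+13/\epsilon+128)\kappa$. ◀

### 3.4 Clipping

To *clip* a matrix at $\tau$ is to replace each singular value $\sigma$ by $\min\{\sigma,\tau\}$. The result is the closest matrix, in Frobenius norm, among those of spectral norm at most $\tau$.

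*Proof of Theorem 5.* Set $R^{(0)}=A$. In round $j=1,\dots,J$, let $P_j$ project onto the left singular vectors of $R^{(j-1)}$ whose squared singular values exceed $4v$. Let $k_j=\operatorname{rank}P_j$. If $k_j=0$, set $L^{(j)}=0$. Otherwise, for each block $i$ choose $\tau_i\ge0$ to minimize
$$\sum_\sigma(\sigma-\tau_i)_+^2+\frac{vk_j}{2c}\min\{1,\tau_i^2/v\},\tag{9}$$
where $\sigma$ ranges over the singular values of block $i$ of $P_jR^{(j-1)}$. This is a piecewise quadratic problem in one variable. Clip each block at its $\tau_i$ to obtain $L^{(j)}$. In either case, set $R^{(j)}=P_jR^{(j-1)}-L^{(j)}$.

The resulting algorithm returns $Wb$, where
$$W=\mathrm{Sample}(L,(J+1)v),\qquad L=R^{(J)}+\sum_{j=1}^JL^{(j)}.$$
For the analysis, let $(L^*,p^*)$ be optimal for $\Phi(A,v)$, and put $t_i^*=\|L_i^*\|_2^2$.

*Each round halves the rank.* The ranges of the $P_j$ are nested. Subtracting the clipped part of a block multiplies that block on the right by a contraction. By induction, $P_jR^{(j-1)}=P_jAD$ for some block diagonal $D$ with $\|D\|_2\le1$.

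The blocks of $P_jL^*D$ have squared norms at most $t_i^*$, and $\|P_j(A-L^*)D\|_F^2\le vk_j$. Also, $\sum_i\min\{1,t_i^*/v\}\le2c$ by (4). So at $\tau_i=\sqrt{t_i^*}$, the sum of (9) over all blocks is at most $2vk_j$. The minimizers do at least as well, which gives
$$\|R^{(j)}\|_F^2\le2vk_j,\qquad\sum_i\min\{1,\|L_i^{(j)}\|_2^2/v\}\le4c.\tag{10}$$
In particular, $k_{j+1}\le k_j/2$.

*The initial rank is at most $2qc$.* By (2), $L^*$ has at least $k_1$ singular values above $\sqrt v$. Call a block heavy if $t_i^*>v$. Deleting the heavy blocks lowers this count by at most $q$ per block, and each heavy block has $p_i^*\ge1/2$. By (4), the remaining matrix has squared Frobenius norm at most $2qv\sum_{i\text{ not heavy}}p_i^*$. Hence $k_1\le2qc$, and therefore $k_J\le2c$.

*Error.* We have $A-L=\sum_{j=1}^J(I-P_j)R^{(j-1)}$. The summands have mutually orthogonal ranges, and each has squared spectral norm at most $4v$. So $\|A-L\|_2^2\le4Jv$. Claim 7 adds a variance of at most $(J+1)v\|b\|^2$.

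*Cost.* By the triangle and Cauchy–Schwarz inequalities, block $i$ is read with probability at most
$$\min\Big\{1,\frac{t_i}{(J+1)v}\Big\}\le\frac{\|R_i^{(J)}\|_F^2}v+\sum_{j=1}^J\min\Big\{1,\frac{\|L_i^{(j)}\|_2^2}v\Big\}.$$
By (10), the sum over $i$ is at most $2k_J+4Jc\le4(J+1)c$. ◀

## 4 Hard Instances

### 4.1 The Logarithm Is Necessary

We use two published results.

- **Gap coloring** [8, 17]. There are constants $\Delta$ and $\delta_0>0$ for which it is NP-hard to distinguish 3-colorable $\Delta$-regular graphs from $\Delta$-regular graphs in which every 3-coloring leaves at least a $\delta_0$ fraction of the edges monochromatic.
- **Parallel repetition** [18]. If a two-prover game has value at most $1-\delta$, its $u$-fold repetition has value at most $2^{-\alpha u}$. Here $\alpha>0$ depends only on $\delta$ and the sizes of the answer sets.

*Proof of Theorem 4.* Let $H$ be an instance of gap coloring, and put $k=\lfloor\frac12\log_2q\rfloor$.

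*The game.* One prover receives a random edge of $H$ and gives its endpoints two distinct colors. The other receives a random endpoint of that edge and gives it a color. They win if they agree. The value is $1$ in the yes case and at most $1-\delta_0/2$ in the no case. Choose an even $u=O(\log k)$ such that the $u$-fold repetition has value below $2/k^2$ in the no case.

View the repeated game as a bipartite graph on the questions. Replace each left vertex by $2^u$ copies and each right vertex by $\Delta^u$ copies, joining all copies of adjacent vertices. The new graph is $(2\Delta)^u$-regular, with the same number $M$ of vertices on each side. The value is unchanged, since a labeling of the copies is a randomized strategy for the original game.

Left vertices have $6^u$ possible labels and right vertices have $3^u$. An edge $f$ is satisfied by labels $(a,a')$ when $\psi_f(a)=a'$, for a map $\psi_f$ that is $2^u$-to-one.

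*The design matrix.* Take a set $\Omega$ of size $3uk2^k$, with a subset $C_{a'}$ for each right label $a'$. We require the following property:

> For any disjoint sets $P,P'$ of right labels with $|P|+|P'|\le k$, some point of $\Omega$ lies in all sets indexed by $P$ and in none indexed by $P'$.

Uniformly random subsets fail with probability at most $(2\cdot3^u+1)^k(1-2^{-k})^{|\Omega|}<1$. Since $q$ is fixed, exhaustive search finds suitable subsets in constant time.

The columns of $U$ are indexed by pairs $(f,\omega)$, where $f$ is an edge and $\omega\in\Omega$. There is one block for each vertex and label:

- For a left vertex $w$ and label $a$, the block has the row $6^{-u/2}e_{(f,\omega)}^T$ for each $f\ni w$ and each $\omega\in C_{\psi_f(a)}$.
- For a right vertex $w'$ and label $a'$, the block has the row $3^{-u/2}e_{(f,\omega)}^T$ for each $f\ni w'$ and each $\omega\notin C_{a'}$.

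Blocks have at most $(2\Delta)^u|\Omega|=2^kk^{O(1)}$ rows, which is at most $q$ when $q\ge q_0$. The columns have disjoint supports. If $\omega$ lies in exactly $\nu$ of the sets $C_{a'}$, column $(f,\omega)$ has squared norm $2^u\nu\,6^{-u}+(3^u-\nu)3^{-u}=1$. So $U^TU=I$.

Call a family of blocks a *cover* if it contains a nonzero entry of every column. Set $K=2M\lceil1/\epsilon\rceil$.

*The yes case.* Take a proper coloring, and permute its colors uniformly and independently in each of the $u$ repetitions. This gives a labeling that satisfies every edge, and in which each vertex has a uniformly distributed label. Read the corresponding $2M$ blocks.

These blocks contain exactly one nonzero entry of each column $j$, and that entry lies in row $\iota$ with probability $U_{\iota j}^2$. Set $\hat x_j=b_\iota/U_{\iota j}$. The error in coordinate $j$ is $r_\iota/U_{\iota j}$, and its mean is $(U^Tr)_j=0$. Each row has one nonzero entry, so the second moments of these errors sum to $\|r\|^2$. Averaging $\lceil1/\epsilon\rceil$ independent copies proves $\mathrm{Reg}(U,\epsilon)\le K$.

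*The no case.* Suppose a cover has at most $kM/2$ blocks. It assigns a list of labels to each vertex. By regularity and Markov's inequality, at least half of the edges $f$ have at most $k$ labels in total at their two endpoints.

Fix such an edge. Let $P$ be its right list, and let $P'$ be the image of its left list under $\psi_f$. If $P$ and $P'$ were disjoint, the property of $\Omega$ would give an uncovered column $(f,\omega)$. So they intersect, and choosing a uniform label from each list satisfies $f$ with probability at least $4/k^2$. The game then has value at least $2/k^2$, a contradiction. Thus every cover has more than $kM/2$ blocks.

Now run any algorithm with a finite approximation ratio on $b=Ux$, where $x$ is standard Gaussian. It must return $x$ almost surely. If a set $S$ is not a cover, some coordinate of $x$ is independent of $b_S$. As in Lemma 9, the algorithm then almost surely errs on the event that it reads exactly $S$. So it reads a cover almost surely. Since $K\le4M/\epsilon$, for every finite $\epsilon'$ we have
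$$\mathrm{Reg}(U,\epsilon')\ge kM/2\ge\epsilon kK/8.\qquad◀$$

These matrices have $\kappa=2M$. The no instances therefore need $\Omega(\kappa\log q)$ blocks. This shows, with no complexity assumption, that the logarithm in Corollary 3 cannot be removed.

### 4.2 Comparison with Earlier Methods

Both examples use the standard basis $e_0,\dots,e_q$ of $\mathbb R^{q+1}$. Short blocks can be padded with zeros if equal block sizes are wanted.

▶ **Proposition 11.** *For every $q$ and $0<\epsilon\le1/16$, there are a matrix $A$ with orthonormal rows and a unit vector $b$ with the following properties. First, $\mathrm{Mul}(A,2\epsilon)\le1+1/\epsilon$. Second, any random scalar weights satisfying*
$$\mathbb E\Big\|\sum_iw_iA_ib_i-Ab\Big\|^2\le2\epsilon$$
*have at least $q/36$ nonzero entries in expectation.*

*Proof.* One block has columns $\sqrt{1-\epsilon}\,e_j$ for $1\le j\le q$. The other $2q$ blocks each have a single column,
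$$a_{j,\pm}=e_0/\sqrt{2q}\pm\sqrt{\epsilon/2}\,e_j.$$
Then $AA^T=I$. Form $L$ by replacing each $a_{j,\pm}$ with $e_0/\sqrt{2q}$. We have $\|A-L\|_2^2=\epsilon$, and $\mathrm{Sample}(L,\epsilon)$ reads at most $1+1/\epsilon$ blocks in expectation. This proves the first claim.

Let $b$ equal $1/\sqrt q$ at the positions $(j,+)$ and zero elsewhere. Let $w\in\mathbb R^q$ list the weights of those blocks, and let $\bar w$ be their average. The squared error is
$$\tfrac12(\bar w-1)^2+\tfrac{\epsilon}{2q}\|w-\mathbf 1\|^2.$$
If its expectation is at most $2\epsilon$, then $\mathbb E\bar w\ge1/2$ and $\mathbb E\|w\|^2\le9q$. By Cauchy–Schwarz,
$$q/2\le\mathbb E\sum_jw_j\le\sqrt{9q\,\mathbb E|\operatorname{supp}w|}.\qquad◀$$

▶ **Proposition 12.** *For every $q$ and $\epsilon\in(0,1]$, there is a design with $\mathrm{Reg}(U,2\epsilon)=O(1/\epsilon+\log q)$. On this design, independent draws proportional to $\|U_i\|_F^2$ or to $\|U_i\|_2^2$ must number at least $\epsilon q/3$ to achieve any finite approximation ratio with probability $2/3$.*

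*Proof.* Let $\theta=\epsilon/(1+\epsilon)$. Take $T$ copies of each of the following blocks:

- a wide block with rows $\sqrt{(1-\theta)/T}\,e_j^T$ for $1\le j\le q$;
- for each $1\le j\le q$, a narrow block with the single row $\sqrt{\theta/T}\,e_j^T$;
- a special block with the single row $e_0^T/\sqrt T$.

Then $U^TU=I$. Form $L$ from $U^T$ by zeroing the narrow blocks and dividing the wide blocks by $1-\theta$. We have $LU=I$, $\|L\|_2^2=1+\epsilon$ and $\sum_it_i\le3$. Proposition 10, with $\eta=\epsilon/13$ and $s=\lceil\log_4q\rceil$, gives the upper bound.

When $r=0$, recovering the coordinate $x_0^*$ requires a special block. Under the two distributions, a draw is special with probability $1/(q+1)$ and $1/(2-\theta+\theta q)$, respectively. Both are at most $2/(\epsilon q)$, and a union bound gives the lower bound. For large $T$, the draws are distinct with high probability, so they also count as distinct reads. ◀

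## 5 Summary and Conclusion

We have shown that one semidefinite program governs the number of block reads needed to apply a known matrix to an unknown one. Up to a factor of two in mean squared error, independent sampling with matrix-valued weights is optimal among all algorithms. For least squares with $\epsilon\le1$, the same program, restricted to left inverses, loses a factor $O(1+\epsilon\log q)$ in the number of blocks. This loss is unavoidable for polynomial-time methods unless P = NP.

The results have three limitations. Our upper bounds allow slightly more error than the lower bounds they are compared with. The guarantees are worst-case over $B$, so methods that inspect $B$, such as those of [22, 24], can do better on particular products. Finally, our preprocessing takes polynomial time rather than near-linear time. It remains open whether implicit estimation in the style of [24] can compute near-optimal weights in time close to the size of $A$.
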